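# CLOSURE THEOREMS AND PARETO OPTIMIZATION; THE EXACT SEMINORMALITY CONDITION IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A pointwise condition, property (S), is shown to imply the closure theorem of optimal control, and the strong-weak lower semicontinuity in $L_1$ of nonnegative integral functionals, in every Banach space. No reflexivity or tightness is assumed. On a nonatomic measure space the condition is also necessary for data which do not depend on the independent variable $t$. For measurable nontrivial data depending on $t$, in complete separable spaces, it is necessary and sufficient that each of its parts $(\mathrm S_\gamma)$, $\gamma$ a countable ordinal, hold almost everywhere. The proofs rest on a subsequence theorem for weakly convergent sequences of Bochner integrable functions. It follows that Cesari's property (Q), restricted to equi-integrable convex combinations, is necessary for closure exactly in the spaces not containing $l_1$. Pareto optima are shown to exist with (S) in place of (Q), for separable spaces and cones with property $(\pi)$. In the appendix it is shown that ZFC cannot decide whether one exceptional null set always serves for all $\gamma$.

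**1. Introduction.** Existence proofs in optimal control, for one criterion or for many, turn on one passage to the limit. States $y_k$ and velocities $\xi_k$, with values in a metric space $Y$ and a Banach space $B$, satisfy $\xi_k(t)\in Q(t,y_k(t))$ a.e. on a finite measure space $G$, and

$$y_k\to y\ \text{in measure},\qquad \xi_k\to\xi\ \text{weakly in }L_1(G,B).\tag{1.1}$$

If it always follows that $\xi(t)\in Q(t,y(t))$ a.e., we say that *the closure theorem holds* for the sets $Q(t,y)$. Likewise, the functional

$$I[y,\xi]=\int_G F(t,y(t),\xi(t))\,d\mu,\qquad 0\le F\le\infty,$$

is called *lower semicontinuous* if (1.1) implies $I[y,\xi]\le\liminf I[y_k,\xi_k]$.

Cesari obtained closure from the seminormality condition known as property (Q) [12]. Under this condition Cesari and Suryanarayana [13] proved the existence of Pareto optima for Banach space valued costs. They point out repeatedly that (Q) asks too much in finite dimension, where convexity and a closed graph, property (K), are enough [14]. There, convexity and closedness are also necessary (Olech [23], Ioffe [19]). Balder [3] extended this characterization to separable reflexive spaces, with the weak topology on $B$.

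In general Banach spaces the methods known to us give sufficient conditions only. Mazur's theorem leads to hypotheses of type (Q), and Young measures require the sequence $\xi_k$ to be tight [9]; see also Giner [18]. But weakly convergent sequences need not be tight [5], [25]. In $C[0,1]$ the closure theorem may hold without (Q), and may fail for convex sets with a weakly sequentially closed graph.

In the present paper we determine the exact condition. Given a sequence $z_k$ in $B$, draw one of its first $j$ terms at random, independently for $j=1,2,\dots$. If these random vectors converge weakly in $L_1$ to a constant $z$, we say that $z_k\to z$ *by sampling*. Our basic result (Theorem 4.1) is that, in any Banach space, *a weakly convergent sequence in $L_1(G,B)$ has a subsequence which converges by sampling at almost every point.* Like a Young measure, this gives pointwise information about the values $\xi_k(t)$ themselves, but it needs no compactness.

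Property (S) says that the graph of $Q(t,\cdot)$ is closed under this convergence, or that $F(t,\cdot,\cdot)$ satisfies the corresponding Jensen inequality. It is sufficient in every Banach space (Theorem 5.1). For nonatomic measures it is necessary when the data do not depend on $t$. Under the usual assumptions of measurability, separability and nontriviality, each of its parts $(\mathrm S_\gamma)$ is necessary a.e. when they do (Theorem 5.2).

Like quasiconvexity, (S) is stated by means of test objects. It reduces to an equi-integrable form of property (Q) precisely when $B$ does not contain $l_1$ (§6). In §§7 and 8 we deduce a lower closure theorem and an existence theorem for Pareto problems. The appendix shows that the ordinals in Theorem 5.2 cannot be removed within ZFC.

Theorem 4.1 is related to the subsequence principle of probability (Komlós [22], Aldous [1]). It is also related to the descriptions of weak compactness in $L_1(G,B)$ by convex combinations (Talagrand [27], Ülger [28], Diestel, Ruess and Schachermayer [16]). The use of Komlós' theorem in infinite dimensional closure problems is Balder's idea (cf. [4]). Our transfinite averaging is akin to the repeated averages of [2].

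**2. Notations; convergence by sampling.** Throughout, $(G,\mathcal A,\mu)$ is a complete measure space with $0<\mu(G)<\infty$, $(Y,d)$ is a metric space, and $B$ is a real Banach space. A function on $G$ with values in a metric space is measurable if it is an a.e. limit of simple functions. A family in $L_1(G,B)$ is *equi-integrable* if $\int_{\|\xi\|>N}\|\xi\|\,d\mu\to0$ uniformly as $N\to\infty$. For $c_k\in[0,\infty]$ we write

$$\operatorname{Av}_k c_k=\limsup_{j\to\infty}\ (c_1+\dots+c_j)/j .$$

We shall use the following known facts.

(a) Weakly convergent sequences in $L_1(G,B)$ are equi-integrable [17, p. 104].

(b) For separable $B$, the functionals on $L_1(G,B)$ are given by bounded weak\* measurable functions $G\to B^*$ [11, §1.5]. Hence an equi-integrable sequence which tends weakly to $0$ at almost every point tends weakly to $0$ in $L_1(G,B)$.

(c) A bounded sequence in $L_1(G)$ has a subsequence such that the arithmetic means of every further subsequence converge a.e. to one integrable function (Komlós [22]).

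(d) Let $W$ be a Souslin space, for instance a Polish or a $\sigma$-compact metric space. A product measurable subset of $G\times W$ has a measurable projection on $G$, and a measurable selection over this projection [10, Theorems III.22, III.23].

Let $\Pi=\prod_{j\ge1}\{1,\dots,j\}$, with the product $P$ of the uniform probabilities, and let $\kappa_j$ be the coordinate functions. Expectation is denoted by $\mathbf E$.

**DEFINITION 2.1.** A sequence $z_k$ in $B$ converges to $z\in B$ *by sampling* if $z_{\kappa_j}\to z$ weakly in $L_1(\Pi,B)$ as $j\to\infty$.

By Mazur's theorem this is a statement about finite sums. For every $\varepsilon>0$, every infinite set of integers must contain $j_1<\dots<j_n$ such that, for suitable convex weights $p_i$,

$$\frac1{j_1\cdots j_n}\sum_{k_1\le j_1}\cdots\sum_{k_n\le j_n}\|p_1z_{k_1}+\dots+p_nz_{k_n}-z\|<\varepsilon .$$

It implies that the arithmetic means $\mathbf Ez_{\kappa_j}$ tend weakly to $z$.

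**DEFINITION 2.2.** A function $F:Y\times B\to[0,\infty]$ has *property* (S) if

$$F(y_0,z_0)\le\operatorname{Av}_kF(y_k,z_k)\tag{2.1}$$

whenever $y_k\to y_0$ in $Y$ and $z_k\to z_0$ by sampling.

Sets $Q(y)\subset B$, $y\in Y$, possibly empty, are identified with the function equal to $0$ on their graph and to $\infty$ elsewhere. Thus they have property (S) if $y_k\to y_0$, $z_k\in Q(y_k)$, and $z_k\to z_0$ by sampling imply $z_0\in Q(y_0)$. With strong or weak convergence of $z_k$ instead, we obtain the properties (K) and $(\mathrm K_w)$.

**DEFINITION 2.3.** $F$ has *property* $(\mathrm Q_e)$ if $F(y_0,z_0)\le\limsup_j\int F\,d\nu_j$ for all finitely supported probabilities $\nu_j$ on $Y\times B$ such that

$$\max_{\operatorname{supp}\nu_j}d(y,y_0)\to0,\qquad\Big\|\int z\,d\nu_j-z_0\Big\|\to0,\qquad\lim_{N\to\infty}\sup_j\int_{\|z\|>N}\|z\|\,d\nu_j=0.\tag{2.2}$$

For sets, omitting the last requirement in (2.2) gives Cesari's property (Q), namely $Q(y_0)=\bigcap_{\varepsilon>0}\operatorname{cl}\operatorname{co}\bigcup_{d(y,y_0)<\varepsilon}Q(y)$. Thus (Q) implies $(\mathrm Q_e)$.

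**LEMMA 2.1.** *Property $(\mathrm Q_e)$ implies property* (S).

**PROOF.** Let $y_k\to y_0$, and let $z_k\to z_0$ by sampling. For $j\ge2$ let $\nu_j$ be the law of $(y_{\kappa_j},z_{\kappa_j})$ conditioned on $\kappa_j>\sqrt j$, an event whose probability tends to $1$. By (a), the first and last conditions in (2.2) hold, and $\int z\,d\nu_j\to z_0$ weakly. Also $\limsup\int F\,d\nu_j\le\operatorname{Av}_kF(y_k,z_k)$. By Mazur's theorem, suitable convex combinations of $\nu_j,\nu_{j+1},\dots$ satisfy all of (2.2), and (2.1) follows. ∎

**3. A preliminary lemma.** We now grade convergence by sampling by means of countable ordinals. Let $D$ be the set of rationals in $[0,1]$. Let $w=(w_k)$ be a sequence in $B$ with $N(w)=\operatorname{Av}_k\|w_k\|<\infty$. For $v\in B$, $s\in D$ and $0<\alpha<\omega_1$ put

$$\begin{aligned}\rho_0(v,s;w)&=\|v\|+sN(w),\\ \rho_\alpha(v,s;w)&=\inf\{\operatorname{Av}_k\rho_\beta(v+pw_k,s-p;w)\mid\beta<\alpha,\ p\in D,\ p\le s\}.\end{aligned}\tag{3.1}$$

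One may think of building a convex combination of random terms of $w$. Then $v$ is the partial sum, $s$ is the weight still unused, and each weight $p$ is named before the next term is drawn.

Taking $p=0$ shows that $0\le\rho_\alpha\le\rho_\beta$ for $\beta<\alpha$. Only countable operations occur in (3.1). Hence, for separable $B$, each $\rho_\alpha$ is a Borel function of $(v,w)$.

**DEFINITION 3.1.** Let $\gamma<\omega_1$. We say that $z_k\to z$ *with order* $\gamma$ if $w=(z_k-z)$ satisfies $N(w)<\infty$ and $\rho_\gamma(0,1;w)=0$. *Property* $(\mathrm S_\gamma)$ is Definition 2.2 with this convergence in place of convergence by sampling.

For the lemma, let $B$ be separable. Let $w_k:G\to B$ be measurable functions such that, for some $C$ and $\gamma<\omega_1$ and every $t$,

$$\sup_j\frac1j\sum_{k\le j}\|w_k(t)\|\le C,\qquad\rho_\gamma(0,1;w(t))=0.\tag{3.2}$$

Let $\kappa_j:G\to\{1,\dots,j\}$ be any measurable functions, and put $x_j(t)=w_{\kappa_j(t)}(t)$. Let $V$ be the set of finite rational linear combinations of the bounded functions $x_j$. Let $\mathcal A_0\subset\mathcal A$ be an algebra such that all $w_k$ and $\kappa_j$ are $\sigma(\mathcal A_0)$-measurable. A *test sequence* is a sequence of the form

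$$h_k(t)=1_E(t)\,\rho_\beta(v(t)+pw_k(t),s;w(t)),\qquad E\in\mathcal A_0,\ v\in V,\ p,s\in D,\ \beta\le\gamma.$$

**LEMMA 3.1.** *Suppose that each test sequence satisfies, for all sufficiently large $j$,*

$$\int_Gh_{\kappa_j(t)}(t)\,d\mu=\int_G\frac1j\sum_{k\le j}h_k(t)\,d\mu.\tag{3.3}$$

*Then $x_j\to0$ weakly in $L_1(G,B)$.*

**PROOF.** We work with the $\sigma$-algebra $\sigma(\mathcal A_0)$, and omit $w(t)$ from the notation. Fix a functional $\Phi$ of norm at most $1$ on $L_1(G,B)$, and a free ultrafilter $\mathcal U$ on the integers. For $x\in L_1(G,B)$ let $[x]$ be the density of the measure $E\mapsto\Phi(1_Ex)$. It is linear in $x$, and $|[x](t)|\le\|x(t)\|$ a.e.

For $E\in\mathcal A_0$, the functions $1_E\|w_k\|$ form a test sequence. By (3.2), (3.3) and Fatou's lemma,

$$\limsup_j|\Phi(1_Ex_j)|\le\int_EN(w(t))\,d\mu .$$

Hence the additive set function $\lim_{\mathcal U}\Phi(1_Ex_j)$ on $\mathcal A_0$ extends to a measure with a density $\theta$, where $|\theta(t)|\le N(w(t))$. We claim that, for $\alpha\le\gamma$, $v\in V$ and $s\in D$,

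$$\rho_\alpha(v(t),s)\ge[v](t)+s\theta(t)\quad\text{a.e.}\tag{3.4}$$

This is clear for $\alpha=0$. Suppose it holds for all $\beta<\alpha$. Take such a $\beta$, a weight $p\le s$ in $D$, and $E\in\mathcal A_0$. The arithmetic means of $\rho_\beta(v+pw_k,s-p)$ are at most $\|v\|+C$. So Fatou's lemma, (3.3), and (3.4) for $v+px_j$ give

$$\begin{aligned}\int_E\operatorname{Av}_k\rho_\beta(v+pw_k,s-p)\,d\mu&\ge\limsup_j\int_E\rho_\beta(v+px_j,s-p)\,d\mu\\&\ge\lim_{\mathcal U}\int_E\big([v]+p[x_j]+(s-p)\theta\big)\,d\mu=\int_E([v]+s\theta)\,d\mu.\end{aligned}$$

Since $\mathcal A_0$ is a generating algebra, the first integrand is a.e. at least the last. The countable infimum over $\beta$ and $p$ yields (3.4) for $\alpha$.

For $\alpha=\gamma$, $v=0$, $s=1$ we obtain $\theta\le0$ a.e., whence $\lim_{\mathcal U}\Phi(x_j)\le0$. As $\Phi$ and $\mathcal U$ are arbitrary, $x_j\to0$ weakly. ∎

**COROLLARY 3.2.** *In any Banach space, convergence with order $\gamma$ implies convergence by sampling. Hence* (S) *implies every* $(\mathrm S_\gamma)$.

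**PROOF.** Pass to the closed span of the vectors involved. Apply the lemma on $\Pi$, with the constant functions $w_k=z_k-z$ and the algebra of sets depending on finitely many coordinates. For large $j$, $\kappa_j$ is independent of $E$ and $v$, and (3.3) follows. ∎

**4. The sampling theorem.** No assumption on $B$ or $\mu$ is added in this section.

**THEOREM 4.1.** *Let $\xi_k\to\xi$ weakly in $L_1(G,B)$. Then there are a countable ordinal $\gamma$ and a subsequence with the following property. Along this subsequence, and along each further subsequence, $\xi_k(t)\to\xi(t)$ with order $\gamma$, and hence by sampling, for almost every $t$.*

**PROOF.** Put $w_k=\xi_k-\xi$ and $C=\sup\|w_k\|_1$. Fix representatives of the $w_k$, and let $V$ be the countable set of their finite rational linear combinations. Fix a free ultrafilter $\mathcal U$. By the Dunford–Pettis theorem, an equi-integrable sequence $h_k$ in $L_1(G)$ has a weak limit along $\mathcal U$, which we denote by $\operatorname{Lim}_kh_k$.

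*Step 1. The recursion* (3.1) *in $L_1(G)$.* By (a), $N=\operatorname{Lim}_k\|w_k(\cdot)\|$ exists. For $v\in V$ and $s\in D$ define elements of $L_1(G)$ by

$$\begin{aligned}R_0(v,s)&=\|v(\cdot)\|+sN,\\R_\alpha(v,s)&=\inf\{\operatorname{Lim}_kR_\beta(v+pw_k,s-p)\mid\beta<\alpha,\ p\in D,\ p\le s\}.\end{aligned}\tag{4.1}$$

Inductively, $0\le R_\alpha\le R_\beta\le R_0$ for $\beta<\alpha<\omega_1$. Thus the sequences in (4.1) are dominated by $\|v\|+\|w_k\|+N$, and their limits exist.

For each of the countably many pairs $(v,s)$, the number $\int R_\alpha(v,s)\,d\mu$ is a nonincreasing function of $\alpha<\omega_1$, and so is eventually constant. Choose $\gamma<\omega_1$ from which on all these functions are constant, and put $r(v,s)=\int R_\gamma(v,s)\,d\mu$. Integrating (4.1) with $\alpha=\gamma+1$ and $\beta=\gamma$, and using $R_\gamma\le R_0$, we get

$$r(v,s)\le\lim_{\mathcal U}r(v+pw_k,s-p)\quad(p\in D,\ p\le s),\qquad r(v,s)\le\|v\|_1+sC.\tag{4.2}$$

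*Step 2. We have $r(0,1)=0$.* Let $\varepsilon>0$. We choose $k_1<k_2<\cdots$ so that

$$r\Big(\sum_{i\le n}p_iw_{k_i},\ 1-\sum_{i\le n}p_i\Big)>r(0,1)-\varepsilon\tag{4.3}$$

whenever each $p_i$ is a nonnegative integer multiple of $2^{-i}$ and $\sum p_i\le1$. For $n=0$ this is trivial. At each later stage there are finitely many requirements, and by (4.2) each is met for all $k_n$ in a set belonging to $\mathcal U$. So the choice is possible.

Since $w_{k_i}\to0$ weakly, for each $m$ there is a finite convex combination $\sum_{i>m}q_iw_{k_i}$ of norm less than $\varepsilon$. Round $q_i$ down to a multiple $p_i$ of $2^{-i}$, and put $p_i=0$ for $i\le m$. Then $1-\sum p_i=\sum(q_i-p_i)\le2^{-m}$. By (4.3) and (4.2),

$$r(0,1)-\varepsilon<\varepsilon+2C\,2^{-m}.$$

As $m$ and $\varepsilon$ are arbitrary, $r(0,1)=0$. Thus $R_\gamma(0,1)=0$ a.e.

*Step 3. The subsequence.* Let $\mathcal H$ be the countable family of sequences

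$$h_k=R_\beta(v+pw_k,s),\qquad\beta\le\gamma,\ v\in V,\ p,s\in D.$$

It includes $\|w_k(\cdot)\|$. Each of these sequences lies in a weakly compact subset of a separable subspace of $L_1(G)$, and such a set is weakly metrizable. The product of these sets is compact and metrizable. Hence there is one subsequence along which every $(h_k)\in\mathcal H$ converges weakly to $\operatorname{Lim}_kh_k$.

By (c) and a diagonal process, this subsequence contains an infinite set $K$ such that the arithmetic means of every $(h_k)\in\mathcal H$ converge a.e. along every infinite $K'\subset K$. By equi-integrability they converge in $L_1(G)$, so their limit is $\operatorname{Lim}_kh_k$.

Fix $K'$, and let $w(t)=(w_k(t))_{k\in K'}$. Outside one null set, all these means converge to the stated limits, the relations (4.1) hold for $\alpha\le\gamma$, and $R_\gamma(0,1)(t)=0$. At such a point $N(w(t))=N(t)<\infty$. Comparing (3.1) with (4.1), we obtain by induction on $\alpha\le\gamma$

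$$\rho_\alpha(v(t),s;w(t))=R_\alpha(v,s)(t)\qquad(v\in V,\ s\in D).$$

In particular $\rho_\gamma(0,1;w(t))=0$. Corollary 3.2 completes the proof. ∎

**REMARK 4.1.** The theorem characterizes weak convergence. Let $\xi_k$ be equi-integrable and $\xi\in L_1(G,B)$. Suppose that every subsequence has a further subsequence converging a.e. to $\xi$ by sampling. By (b), applied in a separable subspace, the arithmetic means of the latter tend weakly to $\xi$ in $L_1(G,B)$. This forces $\xi_k\to\xi$ weakly.

**5. Closure and lower semicontinuity theorems.** Let $F:G\times Y\times B\to[0,\infty]$ be measurable for the product of $\mathcal A$ and the Borel sets of $Y\times B$. We consider the following condition on $F$, and the same condition on sets $Q(t,y)$.

$(\mathrm S^*)$ *For every $\gamma<\omega_1$, the function $F(t,\cdot,\cdot)$ has property $(\mathrm S_\gamma)$ for almost all $t$.*

By Corollary 3.2, $(\mathrm S^*)$ is satisfied if (S) holds for almost all $t$.

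**THEOREM 5.1** (Sufficiency). *Let $B$ be any Banach space and $Y$ any metric space. If $F$ satisfies $(\mathrm S^*)$, then $I$ is lower semicontinuous. If sets $Q(t,y)$, measurable or not, satisfy $(\mathrm S^*)$, then the closure theorem holds for them.*

**PROOF.** Assume (1.1), with $i=\liminf I[y_k,\xi_k]<\infty$. Pass to a subsequence for which the $I[y_k,\xi_k]$ are finite and tend to $i$, and $y_k\to y$ a.e. Then take the subsequence and the ordinal $\gamma$ of Theorem 4.1. By (c), along a further subsequence the arithmetic means of $F(t,y_k(t),\xi_k(t))$ converge a.e. to a function $\bar F$. Fatou's lemma gives $\int\bar F\,d\mu\le i$. Property $(\mathrm S_\gamma)$ gives $F(t,y(t),\xi(t))\le\bar F(t)$ a.e. Hence $I[y,\xi]\le i$.

For sets, take a subsequence with $y_k\to y$ a.e. and apply Theorem 4.1. Then $(\mathrm S_\gamma)$ gives $\xi(t)\in Q(t,y(t))$ a.e. ∎

For the converse we use the usual hypothesis

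(H) *$\mu$ is nonatomic, $Y$ is complete and separable, $B$ is separable, and $I[y^0,\xi^0]<\infty$ for some measurable $y^0$ and some $\xi^0\in L_1(G,B)$.*

For sets with a measurable graph, the closure theorem is the lower semicontinuity of the corresponding $I$. The last clause of (H) then says that $\xi^0(t)\in Q(t,y^0(t))$ a.e.

**THEOREM 5.2** (Necessity). (i) *Let $\mu$ be nonatomic and let $B$, $Y$ be arbitrary. If $F$ does not depend on $t$, then $I$ is lower semicontinuous if and only if $F$ has property* (S). *The closure theorem holds for sets $Q(y)$ if and only if they have property* (S).

(ii) *Under hypothesis* (H), *$I$ is lower semicontinuous if and only if $F$ satisfies $(\mathrm S^*)$.*

**PROOF.** Only the necessity remains to be shown.

(i) Normalize $\mu$. Being nonatomic, $G$ carries independent functions $\kappa_j$, uniformly distributed on $\{1,\dots,j\}$. They induce an isometric embedding of $L_1(\Pi,B)$ in $L_1(G,B)$. If $y_k\to y_0$, and $z_k\to z_0$ by sampling, then the simple functions $y_{\kappa_j}$, $z_{\kappa_j}$ satisfy (1.1) with constant limits $y_0$, $z_0$. Since $I[y_{\kappa_j},z_{\kappa_j}]=j^{-1}\sum_{k\le j}F(y_k,z_k)$, we obtain (2.1). The same functions serve for sets.

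(ii) As in the finite dimensional theory, we use measurable selection and Lyapunov's theorem. The weak convergence of the resulting sequence will come from Lemma 3.1.

Suppose that $(\mathrm S_\gamma)$ fails on a set which is not null. For integers $C$, $n$ and rational $c$, consider the set of all $(t,(y_k,z_k)_{k\ge0})$ such that $y_k\to y_0$, the vectors $w_k=z_k-z_0$ satisfy (3.2), and

$$\frac1j\sum_{k=1}^jF(t,y_k,z_k)\le c<F(t,y_0,z_0)\qquad\text{for all }j\ge n.\tag{5.1}$$

This set is product measurable, because $\rho_\gamma$ is Borel. The projections of these countably many sets cover the set where $(\mathrm S_\gamma)$ fails. By (d), there are a set $G'$ of positive measure and measurable functions $y_k(t)$, $z_k(t)$ on $G'$ with all these properties, for fixed $C$, $n$, $c$. Reducing $G'$, we may suppose $z_0$ bounded.

Given $j$ and finitely many sequences $(h_k)$ of integrable functions on $G'$, there is a measurable $\kappa_j:G'\to\{1,\dots,j\}$ satisfying (3.3) on $G'$ for all of them. Indeed, by Lyapunov's theorem $G'$ splits into $j$ sets, on each of which every $h_k$, $k\le j$, has exactly $1/j$ of its integral. Put $\kappa_j=k$ on the $k$th set.

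We choose $\kappa_1,\kappa_2,\dots$ in turn. Fix a countable algebra generating a $\sigma$-algebra for which all $w_k$ are measurable. The algebra $\mathcal A_0$ will be generated by it and by all the sets $\{\kappa_i=k\}$. Once $\kappa_1,\dots,\kappa_m$ are chosen, the test sequences whose $E$ and $v$ involve no later $\kappa_i$ form a countable list $\mathcal L_m$. We choose $\kappa_j$ so that (3.3) holds for the first $j$ members of each of $\mathcal L_0,\dots,\mathcal L_{j-1}$, and also for the two sequences of bounded functions

$$F(t,y_k(t),z_k(t)),\qquad\min\{1,d(y_k(t),y_0(t))\}.$$

Every test sequence then satisfies (3.3) for large $j$. By Lemma 3.1, $z_{\kappa_j}\to z_0$ weakly in $L_1(G',B)$. The second extra sequence shows that $y_{\kappa_j}\to y_0$ in measure. The first, with (5.1), gives for $j\ge n$

$$\int_{G'}F(t,y_{\kappa_j},z_{\kappa_j})\,d\mu\le c\,\mu(G')<\int_{G'}F(t,y_0,z_0)\,d\mu .$$

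Extending all functions by $y^0$, $\xi^0$ outside $G'$, we contradict lower semicontinuity. ∎

Theorems 5.1 and 5.2(i) show that the variable $t$ may always be frozen.

**COROLLARY 5.3.** *Let $B$, $Y$ and $\mu$ be arbitrary. If $\int_0^1F(t_0,y(s),\xi(s))\,ds$ is lower semicontinuous for almost every fixed $t_0\in G$, then $I$ is lower semicontinuous. The same is true of the closure theorem.*

**REMARK 5.1.** By the same two theorems on $[0,1]$, sets $Q(y)$, or a Borel function $F(y,z)$, have property (S) if and only if they have every $(\mathrm S_\gamma)$. Testing the closure theorem on constant functions, and on rapidly oscillating functions with two values, gives the last implication in

$$(\mathrm Q)\ \Rightarrow\ (\mathrm Q_e)\ \Rightarrow\ (\mathrm S)\ \Rightarrow\ \text{convexity and }(\mathrm K_w).$$

The next lemma removes the ordinals whenever counterexamples can be selected measurably.

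**LEMMA 5.4.** *Assume* (H), *and let $I$ be lower semicontinuous. Let $W$ be a Polish space with a Borel probability, and let $E\in\mathcal A$. Let $(y_0,z_0):E\to Y\times B$ and $(y_j,\xi_j):E\times W\to Y\times B$ be measurable, the latter for the product $\sigma$-algebra. Suppose that, for each $t\in E$, $y_j(t,\cdot)\to y_0(t)$ in measure and $\xi_j(t,\cdot)\to z_0(t)$ weakly in $L_1(W,B)$. Then*

$$F(t,y_0(t),z_0(t))\le\limsup_j\mathbf EF(t,y_j(t,\cdot),\xi_j(t,\cdot))\quad\textit{a.e. in }E.$$

**PROOF.** Otherwise we may reduce $E$ to a set of positive measure on which the norms $\|\xi_j(t,\cdot)\|_1$ are uniformly bounded and, for fixed $c$ and $n$,

$$\mathbf EF(t,y_j,\xi_j)\le c<F(t,y_0,z_0)\qquad(j\ge n).$$

By (b), $\xi_j\to z_0$ weakly in $L_1(E,L_1(W,B))=L_1(E\times W,B)$. Also $y_j\to y_0$ in measure on $E\times W$. By Theorem 5.2(ii), $F$ satisfies $(\mathrm S^*)$ on $G$, hence also as an integrand on $E\times W$. This contradicts Theorem 5.1 on $E\times W$. ∎

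**6. Special spaces and the necessity of property (Q).** We can now say in which spaces Cesari's condition, in its equi-integrable form, is the exact one.

**THEOREM 6.1.** (i) *Let $B$ contain no subspace isomorphic to $l_1$. Then* (S) *and $(\mathrm Q_e)$ are equivalent for sets $Q(y)$ and for Borel functions $F(y,z)$. If moreover* (H) *holds, then $I$ is lower semicontinuous if and only if $F(t,\cdot,\cdot)$ has property $(\mathrm Q_e)$ for almost all $t$.*

(ii) *If $B$ contains $l_1$, there are one point sets $Q(y)\subset B$, over a compact metric space, which have property* (S) *but not $(\mathrm Q_e)$.*

**PROOF.** (i) Let $\nu_j$ satisfy (2.2). On $W=[0,1]^{\mathbb N}$, let $(y_j,\xi_j)$ be a simple function of the $j$th coordinate with law $\nu_j$. We first show that $\xi_j\to z_0$ weakly in $L_1(W,B)$.

Since $B$ does not contain $l_1$, every equi-integrable sequence in $L_1(W,B)$ has a weakly Cauchy subsequence (Bourgain [7]; cf. Pisier [24]). Thus any subsequence of $\delta_j=\xi_j-\mathbf E\xi_j$ has a further subsequence with $\delta_{j_{2i}}-\delta_{j_{2i+1}}\to0$ weakly. Conditional expectation with respect to the coordinates $j_2,j_4,\dots$ maps these differences to $\delta_{j_{2i}}$, which therefore tend weakly to $0$. Hence $\delta_j\to0$ and $\xi_j\to z_0$ weakly.

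Theorem 5.1 on $W$ now shows that (S) implies $(\mathrm Q_e)$. The converse is Lemma 2.1, which also gives the sufficiency in the second assertion.

For the necessity, describe each $\nu_j$ by a finite list of points and positive weights. The set of all $(t,y_0,z_0,(\nu_j))$ violating $(\mathrm Q_e)$ is then a measurable subset of the product of $G$ with a Polish space. By (d) it has a measurable selection over its projection $E$. The functions $(y_j,\xi_j)$ above can be built from this selection measurably in $t$, by cutting $[0,1]$ into consecutive intervals of the given weights. Lemma 5.4 shows that $\mu(E)=0$.

(ii) We may take $B=l_1$, with unit vectors $e_0,e_1,\dots$. Let $Y=\{0\}\cup\{\pm1/n\mid n\ge1\}$, $Q(\pm1/n)=\{\pm e_n\}$, and $Q(0)=\{e_0\}$. Since $0=\frac12e_n+\frac12(-e_n)$, property $(\mathrm Q_e)$ fails.

Property (S) is trivial at the isolated points of $Y$. Let $y_k\to0$, $z_k\in Q(y_k)$, and $z_k\to z_0$ by sampling. Let $d_j$ be the proportion of $k\le j$ with $y_k\ne0$. The sequence $z_{\kappa_j}$ converges weakly in $L_1(\Pi,l_1)=L_1(\Pi\times\{0,1,\dots\})$. By the Dunford–Pettis theorem, its mass on the coordinates $n>m$ tends to $0$ as $m\to\infty$, uniformly in $j$. For fixed $m$ this mass is $d_j-o(1)$. Hence $d_j\to0$, the arithmetic means of $z_k$ tend to $e_0$, and $z_0=e_0$. ∎

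**REMARK 6.1.** Part (i) covers $c_0$, the compact operators on $l_2$, and all spaces with separable dual.

In reflexive spaces it returns the classical conditions, for there convexity and $(\mathrm K_w)$ imply $(\mathrm Q_e)$. Indeed, let $\nu_j$ be carried by the graph and satisfy (2.2). In the separable span of the points involved, a ball of large radius $N$ is weakly compact and metrizable. Condition the $z$-marginals of $\nu_j$ on this ball. A subsequence converges to a probability, which by $(\mathrm K_w)$ is carried by the closed convex set $Q(y_0)$. Its barycenter lies in $Q(y_0)$, and tends to $z_0$ as $N\to\infty$.

**7. A lower closure theorem.** Let $\Lambda$ be a closed convex cone in a Banach space $Z$, and write $z\le z'$ for $z'-z\in\Lambda$. As in [13], $\Lambda$ has *property* $(\pi)$ if, for some $a\in Z^*$ nonnegative on $\Lambda$, the set $\Lambda_1=\{\lambda\in\Lambda\mid a\lambda\le1\}$ is weakly compact. Then, for some constant $C$,

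$$\|\lambda\|\le C\,a\lambda\qquad(\lambda\in\Lambda).\tag{7.1}$$

Cones with the angle property in reflexive spaces, the case treated in [13, §§7, 8], have property $(\pi)$.

**THEOREM 7.1.** *Let $\Lambda$ have property $(\pi)$, and let the sets $\bar Q(t,y)\subset Z\times B$ satisfy $(\mathrm S^*)$. Assume* (1.1). *Let $\eta_k,\phi\in L_1(G,Z)$ satisfy*

$$\eta_k(t)\ge\phi(t),\qquad(\eta_k(t),\xi_k(t))\in\bar Q(t,y_k(t))\quad\textit{a.e.},$$

*and let $\int\eta_k\,d\mu\to c$ weakly in $Z$. Then there is $\eta\in L_1(G,Z)$ with $(\eta(t),\xi(t))\in\bar Q(t,y(t))$ a.e. and $\int\eta\,d\mu\le c$.*

**PROOF.** Put $\theta_k=\eta_k-\phi$. The functions $a\theta_k\ge0$ are bounded in $L_1(G)$. By the biting lemma [8], there are a subsequence and increasing sets $G_n$, with $\mu(G-G_n)\to0$, on each of which they are equi-integrable. By (7.1) so are the $\theta_k$. Moreover $\theta_k(t)\in N\Lambda_1$ outside a set of measure $O(1/N)$, uniformly in $k$.

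An equi-integrable family whose members, for every $\delta>0$, take values in one weakly compact set outside sets of measure $\delta$ is relatively weakly compact (Diestel [15]; see [25, Theorem 1.2]). By a diagonal process we may therefore suppose that $\theta_k\to\theta$ weakly in every $L_1(G_n,Z)$. Since $\Lambda$ is closed and convex,

$$\theta(t)\in\Lambda\ \text{a.e.},\qquad\int_{G_n}\theta\,d\mu\le c-\int_G\phi\,d\mu.$$

By (7.1) and monotone convergence, $\theta$ is integrable on $G$. Thus $\eta=\theta+\phi$ satisfies $\int\eta\,d\mu\le c$. Theorem 5.1, applied on each $G_n$ in the space $Z\times B$, gives the required inclusion. ∎

**8. An existence theorem for Pareto-Lagrange problems.** Let $B$, $Z$ and $Y$ be separable, and let $U$ be a Polish or a $\sigma$-compact metric space. Let the constraint set $\Gamma\subset G\times Y\times U$ and the functions $f:\Gamma\to B$, $g:\Gamma\to Z$ be product measurable. Put

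$$\bar Q(t,y)=\{(g(t,y,u)+\lambda,\ f(t,y,u))\mid(t,y,u)\in\Gamma,\ \lambda\in\Lambda\}.$$

Let $X$ be a topological space. Let $L$ map $X$ into $L_1(G,B)$, and let $M$ map $X$ into the measurable functions $G\to Y$. A pair $(x,u)$, with $x\in X$ and $u:G\to U$ measurable, is *admissible* if

$$(t,Mx(t),u(t))\in\Gamma,\qquad Lx(t)=f(t,Mx(t),u(t))\quad\text{a.e.},$$

and the Bochner integral $J[x,u]=\int g(t,Mx(t),u(t))\,d\mu$ exists.

Following [13], a class $\Omega$ of admissible pairs is *closed* if, whenever $(x_k,u_k)\in\Omega$, $x_k\to x$ and $(x,u)$ is admissible, there is $(x,\bar u)\in\Omega$ with $J[x,\bar u]\le J[x,u]$. The compactness and operator hypotheses of [13, Theorem 8.1] enter only through the following consequence.

(A) *Every sequence $(x_k,u_k)$ in $\Omega$ has a subsequence such that, for some $x\in X$, we have $x_k\to x$, $Lx_k\to Lx$ weakly, and $Mx_k\to Mx$ in measure.*

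**THEOREM 8.1.** *With these notations, let $\Lambda$ have property $(\pi)$, and let $g(t,y,u)\ge\phi(t)$ on $\Gamma$ for some $\phi\in L_1(G,Z)$. Let $\Omega$ be closed and satisfy* (A), *and let the sets $\bar Q(t,y)$ satisfy $(\mathrm S^*)$. Then for every $(x_0,u_0)\in\Omega$ there is a pair $(x,\bar u)$, Pareto minimal in $\Omega$, with $J[x,\bar u]\le J[x_0,u_0]$.*

**PROOF.** Let $J_0=J[x_0,u_0]$. Let $(x_k,u_k)$ be a minimizing sequence for $aJ$ among the pairs in $\Omega$ with $J\le J_0$, and let $i$ be the infimum. The elements $J[x_k,u_k]-\int\phi\,d\mu$ lie in a multiple of $\Lambda_1$. So we may suppose that $J[x_k,u_k]\to c$ weakly, with $c\le J_0$ and $ac=i$, and that the convergences in (A) hold.

Theorem 7.1 gives $\eta$ with $(\eta(t),Lx(t))\in\bar Q(t,Mx(t))$ a.e. and $\int\eta\,d\mu\le c$. By (d) there is a measurable $u$ such that, a.e.,

$$(t,Mx,u)\in\Gamma,\qquad f(t,Mx,u)=Lx,\qquad\phi\le g(t,Mx,u)\le\eta .$$

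By (7.1), $\|g-\phi\|\le C\,a(\eta-\phi)$. Hence $(x,u)$ is admissible and $J[x,u]\le c$. Since $\Omega$ is closed, it contains a pair $(x,\bar u)$ with $\bar J=J[x,\bar u]\le c$. Then $a\bar J=i$.

If a pair in $\Omega$ has cost $J'\le\bar J$, then $aJ'\ge i$, so $a(\bar J-J')\le0$. By (7.1), $J'=\bar J$. ∎

**REMARK 8.1.** No weaker condition on the velocity sets will do in general. Let $Q(y)$ have a Borel graph and fail (S). By the proof of Theorem 5.2(i), there are functions $\xi_j(t)\in Q(y_j(t))$ on $G=[0,1]$ satisfying (1.1) with constant limits $y_0$ and $z_0\notin Q(y_0)$. Take $X=\{0\}\cup\{1/j\}$ and the state space $Y\times[0,1]$, and put

$$L(1/j)=\xi_j,\quad M(1/j)=(y_j,1/j),\qquad L(0)=z_0,\quad M(0)=(y_0,0).$$

At the state $(y,s)$ let $u\in Q(y)$, $f=u$ and $g=se$, where $0\ne e\in\Lambda$. The class of all admissible pairs satisfies every hypothesis of Theorem 8.1 except $(\mathrm S^*)$. Its costs are the vectors $e/j$, and none is minimal.

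We end with two examples, built on known sequences, which show that the pointwise weak limits of a sequence do not suffice to decide closure.

**EXAMPLE 1.** Let $B$ contain a weakly Cauchy sequence $s_n$ with no weak limit, as $c_0$ and $C[0,1]$ do. Put $Q(\pm1/n)=\{\pm s_n\}$ and $Q(0)=\{e\}$, with $e\ne0$. These sets are convex and have property $(\mathrm K_w)$. If $r_n$ are the Rademacher functions, then $r_n(t)s_n\in Q(r_n(t)/n)$, and $r_ns_n\to0$ weakly in $L_1([0,1],B)$ [5, Proposition 4.1]. So the closure theorem fails, and with it (S).

**EXAMPLE 2.** Talagrand [26] constructed a Schur space with disjoint finite sets $B_n$ of unit vectors, all at mutual distance at least $1$, such that independent functions $\xi_n$, uniformly distributed on $B_n$, tend weakly to $0$ in $L_1$ (see [25, §2.1]). At no point $t$ does $\xi_n(t)$ have a weakly Cauchy subsequence. Each weakly compact set meets only finitely many $B_n$, so no subsequence is tight. Nevertheless, by Theorem 4.1, a subsequence converges to $0$ by sampling almost everywhere.

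**Appendix.** The null set in $(\mathrm S^*)$ may depend on $\gamma$. Under (H), one null set suffices if $F$ does not depend on $t$, or if $B$ does not contain $l_1$. We show that in general this is a question of set theory.

A PCA set is a projection of a coanalytic set. Statement (i) below fails under the axiom of constructibility, and holds under Martin's axiom with the negation of the continuum hypothesis [20, Chapters 25, 26]. It is thus independent of ZFC, if ZFC is consistent. The idea of coding PCA sets by convergent subsequences is due to Becker [6].

**THEOREM A.1.** *The following statements are equivalent.*

(i) *Every PCA subset of $[0,1]$ is Lebesgue measurable.*

(ii) *For $G=[0,1]$ with Lebesgue measure, and all $Y$, $B$ and Borel $F$ satisfying* (H), *lower semicontinuity of $I$ implies that $F(t,\cdot,\cdot)$ has property* (S) *for almost all $t$.*

*If* (i) *fails, there are sets $Q(t,y)\subset C[0,1]$, with a Borel graph and satisfying* (H), *for which the closure theorem holds although even $(\mathrm K_w)$ fails on a set of $t$ which is not null.*

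**LEMMA A.2.** *For every PCA set $A\subset[0,1]$ there are sets $Q(t,y)\subset C[0,1]$, over a compact metric space $Y$, with a Borel graph and satisfying* (H), *such that $Q(t,\cdot)$ fails $(\mathrm K_w)$ for $t\in A$ and has property* (S) *for $t\notin A$.*

**PROOF.** Let $\mathcal N=\mathbb N^{\mathbb N}$. There is a closed set $\Delta\subset[0,1]\times\mathcal N\times\mathcal N$ such that $t\in A$ if and only if some $b\in\mathcal N$ satisfies $(t,b,u)\notin\Delta$ for all $u\in\mathcal N$.

Let $T$ be the set of nonempty finite sequences of positive integers, ordered by extension $\prec$, with length $|\sigma|$ and initial segments $\sigma|l$. Let $T_t$ consist of the pairs $(\sigma,\tau)$ of equal length $l$ for which some $(t',b,u)\in\Delta$ has $|t'-t|<1/l$, $\sigma\prec b$ and $\tau\prec u$. This is an open condition on $t$, and it passes to initial segments. Since $\Delta$ is closed, $(t,b,u)\in\Delta$ if and only if $(b|l,u|l)\in T_t$ for all $l$.

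Let $\mathcal F_t$ consist of the finite antichains of $T$, and of the chains $\sigma_1\prec\dots\prec\sigma_l$ for which there is a $\tau$ with

$$(\sigma_l|l,\tau)\in T_t,\qquad\tau(i)\le|\sigma_i|\quad(i\le l).$$

Subsets of members of $\mathcal F_t$ are members: for a subchain with $m$ elements use $\tau|m$. Let $K_t\subset\{0,1\}^T$ consist of the sets all of whose finite subsets lie in $\mathcal F_t$.

Fix an enumeration of $T$. Given $H\subset T$, go through its elements in order, and keep each one which forms a member of $\mathcal F_t$ together with those already kept. The resulting set $r_t(H)$ lies in $K_t$, and equals $H$ if $H\in K_t$. Let $x^t_\sigma(H)$ be $1$ if $\sigma\in r_t(H)$, and $0$ otherwise. This depends on finitely many coordinates of $H$ and on finitely many Borel conditions on $t$. So $x^t_\sigma$ is an element of $C(\{0,1\}^T)$, and is Borel in $t$. This space embeds isometrically in $C[0,1]$.

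Let $Y=T\cup\{\infty\}$ be the one point compactification of the discrete set $T$, and put

$$Q(t,\sigma)=\{x^t_\sigma\},\qquad Q(t,\infty)=\emptyset .$$

A constant $y^0=\sigma$ shows that (H) holds.

*Let $t\in A$*, with $b$ as above. Suppose that some $H\in K_t$ contains $b|n_1,b|n_2,\dots$ with $n_1<n_2<\cdots$. The sequences $\tau$, of any length $l$, with $\tau(i)\le n_i$ and $(b|l,\tau)\in T_t$ then form an infinite, finitely branching tree. König's lemma gives $u$ with $(t,b,u)\in\Delta$, a contradiction. Hence $x^t_{b|n}\to0$ pointwise and boundedly, and so weakly. Thus $(\mathrm K_w)$ fails at $\infty$.

*Let $t\notin A$*, and suppose that (S) fails. This can happen only at $\infty$. So there are $\sigma_k\to\infty$ such that $x^t_{\sigma_k}$ converges by sampling to some $z$. The random nodes $\zeta_j=\sigma_{\kappa_j}$ are independent, and $P(\zeta_j=\sigma)\to0$ for each $\sigma$. Hence $z$ vanishes at all finite sets $H$, and $z=0$ by continuity. Evaluation at a random point, followed by expectation, is a continuous functional on $L_1(\Pi,C(\{0,1\}^T))$. Therefore

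$$P(\zeta_j\in H)\to0\quad\text{for every measurable }H:\Pi\to K_t.\tag{A.1}$$

We first show that $P(\zeta_j\prec b)\to0$ for each $b\in\mathcal N$. Suppose instead that these probabilities exceed some $c>0$ infinitely often. Since $t\notin A$, there is $u$ with $(t,b,u)\in\Delta$. We can choose $j_1<j_2<\cdots$ and $l_0<l_1<\cdots$, with $l_{i-1}\ge u(i)$, so that each event

$$E_i=\{\zeta_{j_i}\prec b,\ l_{i-1}<|\zeta_{j_i}|\le l_i\}$$

has probability at least $c/2$. Let $H$ consist of those $\zeta_{j_i}$ for which $E_i$ occurs. It is a chain along $b$ whose $m$th element has length at least $u(m)$. So $H\in K_t$, contrary to (A.1).

Now pass to a subsequence of the indices $j$ along which $q(\sigma)=\lim_jP(\sigma\preceq\zeta_j)$ exists for all $\sigma$. For $\varepsilon>0$, the set $\{q\ge\varepsilon\}$ is closed under initial segments and has no antichain with more than $1/\varepsilon$ elements. It is therefore a finite union of chains. By the preceding paragraph, $P(q(\zeta_j)\ge\varepsilon)\to0$. Thus $\mathbf Eq(\zeta_j)\to0$.

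For fixed $i$, by independence, the probability that $\zeta_i$ and $\zeta_j$ are comparable tends to $\mathbf Eq(\zeta_i)$ as $j\to\infty$. So we can choose $j_1<j_2<\cdots$ such that, for all $i<m$, the nodes $\zeta_{j_i}$ and $\zeta_{j_m}$ are comparable with probability less than $2^{-i-1}$. Let $H$ consist of those $\zeta_{j_m}$ which are comparable with no earlier $\zeta_{j_i}$. It is an antichain, and $P(\zeta_{j_m}\in H)\ge\frac12$ for all $m$. This again contradicts (A.1). ∎

**PROOF OF THEOREM A.1.** Assume (i). The set of all $(t,(y_k,z_k)_{k\ge0})$ violating (S) is coanalytic. Indeed, weak convergence in the separable space $L_1(\Pi,B)$ is a Borel condition required of every point of the compact metrizable dual ball, and the other conditions are Borel. By Kondô's theorem [21, §36], this set contains the coanalytic graph of a function defined on its whole projection $E$. The set $E$, and the inverse images of Borel sets under this function, are PCA and hence measurable. Lemma 5.4, with $W=\Pi$ and the functions $y_{\kappa_j}(t)$, $z_{\kappa_j}(t)$, shows that $E$ is null. This proves (ii).

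If (i) fails, remove from a nonmeasurable PCA set a Borel subset of largest measure. We obtain a PCA set $A$ which is not null but has inner measure zero. Take the sets of Lemma A.2. For each $\gamma$, the set of $t$ where $(\mathrm S_\gamma)$ fails is the projection of a Borel set, so it is analytic and measurable. By Corollary 3.2 it is contained in $A$, so it is null. Thus $(\mathrm S^*)$ holds, and the closure theorem holds by Theorem 5.1. Yet $(\mathrm K_w)$, and hence (S), fails at every $t\in A$. ∎

**REMARK.** Apply Lemma A.2 to a PCA set which is not analytic. For each $\gamma$, the analytic set where $(\mathrm S_\gamma)$ fails is then a proper subset of $A$. So, with no additional axiom, no single $(\mathrm S_\gamma)$ implies (S) in $C[0,1]$.
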